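\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\E}{\mathbb{E}}

\title{Sensitivity $s$ Can Force $s^{4/3-o(1)}$ Rounds\\ at Polynomial Query Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Huang's theorem, a total Boolean function of sensitivity $s$ can be evaluated with $s^{O(1)}$
queries. We ask how many rounds those queries need. For degree and certificate complexity the
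corresponding question has a simple answer: if either measure is at most $q$, then $d$ rounds and
$q^{O(1)}2^{O(q/d)}$ queries suffice, and the exponent $q/d$ is optimal up to a constant factor.
Simon's theorem gives the same law for sensitivity when $d=1$. We show that it fails for larger $d$.
There are total functions of sensitivity at most $s$ on which every algorithm with $s^{O(1)}$ queries,
even a bounded-error randomised or quantum one, needs $\Omega(s^{4/3}/\log^4 s)$ rounds, while
$O(s^2/\log s)$ rounds always suffice. The proof is a probabilistic construction of low-sensitivity
functions: once each input bit is repeated $O(\log k)$ times, $k$-step pointer chasing with $\ell$-bit
pointers extends to a total function of sensitivity $O(\ell\,k^{3/4}\log^2k)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A query algorithm that works in batches spends two resources: the bits it reads, and the rounds in
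which it waits for them. Huseynzade~\cite{Hus} found the exact rate of exchange for pointer chasing,
and asked whether some combinatorial measure of a problem determines its whole trade-off curve.

At the two ends of the curve, the classical measures of a total Boolean function behave alike. With
unlimited rounds, the number of queries is polynomially related to the degree, to the certificate
complexity and, by Huang's theorem, to the sensitivity~\cite{BdW,Huang}. With one round, it is at most
exponential in each of the three, and can be that large~\cite{NS,Simon,Wellens}. This paper studies the
range in between, where sensitivity turns out to behave differently from the other two.

\paragraph{The problem.} Let $\cost_d(f)$ be the least number of queries that evaluates $f$ in $d$
rounds. No classical measure determines this curve, since parity and a complete decision tree on
distinct variables can have the same measures and very different curves. We therefore ask for the
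worst curve that a given value of a measure allows.

For decision-tree depth $q$ the answer is easy. Cutting the tree into $d$ slabs and reading one slab
per round costs at most $d\,2^{\lceil q/d\rceil}$ queries, and pointer chasing shows that the exponent
has the right order. Say that a measure obeys the \emph{$1/d$ law} if every total function of measure
at most $q$ has $\cost_d(f)\le q^{O(1)}2^{O(q/d)}$. Under this law, $O(q/\log q)$ rounds bring the
cost down to a polynomial. There is a reason to expect the law for sensitivity. An algorithm needs
another round when an answer tells it where to look next. Changing that answer should change the
output, so each round ought to contribute sensitive bits of its own.

\paragraph{The result.} Degree and certificate complexity obey the $1/d$ law
(Theorem~\ref{thm:upper}). Sensitivity does not. Pointer chasing with $k$ steps and $\ell$-bit
pointers can be embedded in a total Boolean function of sensitivity
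\[
O\bigl(\ell\,k^{3/4}\log^2 k\bigr),
\]
although evaluating that function in fewer than $k$ rounds still takes $2^\ell$ deterministic queries
(Theorem~\ref{thm:main}). Consequently, the worst-case number of rounds needed to evaluate a function
of sensitivity $s$ at polynomial cost lies between $\Omega(s^{4/3}/\log^4s)$ and $O(s^2/\log s)$. With
only $s$ rounds the cost can be $2^{\Omega(s^{1/4}/\log^2s)}$. The best lower bound on the number of
rounds that we know from earlier work is $\Omega(s/\log s)$, given by pointer chasing itself.

To obtain the embedding we repeat every bit, and must then choose the value of the function on inputs
whose copies disagree. Our function guesses checkpoints along the chain and verifies the stretches
between them. Each guess has its own random tolerance for disagreement at each step. When many of its
tolerances are met exactly, a guess is released from most of its checks, which keeps accepted inputs
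insensitive. Few guesses can be in that position on any one input, which keeps rejected inputs
insensitive.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item A polynomial separation between sensitivity and the number of rounds needed at polynomial cost,
for deterministic, randomised and quantum algorithms (Theorem~\ref{thm:main} and
Corollary~\ref{cor:rounds}).
\item A general construction of low-sensitivity extensions for layered branching programs whose steps
read disjoint sets of variables (Theorem~\ref{thm:ext}). It also shows that threshold degree can be
polynomially larger than sensitivity (Corollary~\ref{cor:sign}).
\item The $1/d$ law for degree and for certificate complexity, at every number of rounds
(Theorem~\ref{thm:upper}).
\end{enumerate}

\paragraph{Scope.} All functions are total, and only queries and rounds are counted. The construction
makes two random choices, so it proves existence and is not explicit. We do not determine the exponent
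of $s$ in the number of rounds, which remains between $4/3$ and $2$. Unlike those of~\cite{Hus}, our
proofs have not been machine-checked.

\paragraph{Organisation.} Sections~\ref{sec:model} and~\ref{sec:problem} contain the definitions and
Section~\ref{sec:results} the statements. The $1/d$ law is proved in Section~\ref{sec:upper} and the
separation in Section~\ref{sec:lower}. Earlier work and open questions follow in
Sections~\ref{sec:related} and~\ref{sec:directions}.

\section{The model}\label{sec:model}

We write $\log$ for the logarithm to base $2$. Let $f:\{0,1\}^n\to\{0,1\}$.

\begin{definition}[Rounds and cost]
A \emph{$d$-round strategy} reads at most $d$ batches of input bits and then outputs a bit. Each batch
may depend on the answers to the batches before it. Its \emph{cost} is the largest total number of
bits it reads, over all sequences of answers. The least cost of a deterministic $d$-round strategy that
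computes $f$ is $\cost_d(f)$.
\end{definition}

A randomised algorithm of cost $B$ is a distribution over strategies of cost at most $B$. A quantum
algorithm of cost $B$ makes $B_r$ parallel queries in round $r$, where $\sum_rB_r=B$, and applies
arbitrary input-independent unitaries between rounds. Both must be correct with probability at least
$2/3$ on every input.

\begin{definition}[Measures]
The \emph{sensitivity} $s(f,x)$ is the number of bits of $x$ whose flip changes $f(x)$, and
$s(f)=\max_xs(f,x)$. The \emph{block sensitivity} $\bs(f)$ is the largest number, over inputs $x$, of
disjoint sets of bits such that flipping any one set changes $f(x)$. The \emph{degree} $\deg(f)$ is the
degree of the real multilinear polynomial equal to $f$. An \emph{$i$-certificate} is a partial
assignment that forces $f=i$. We let $C_i(f)$ be the least $q$ such that every input with value $i$
extends an $i$-certificate on at most $q$ variables, and put $C(f)=\max\{C_0(f),C_1(f)\}$.
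\end{definition}

None of these measures increases when variables are fixed. We use three known inequalities.

\begin{fact}\label{fact:known}
Every total Boolean function satisfies $\cost_1(f)\le s(f)4^{s(f)}$ \textup{(Simon~\cite{Simon})},
$\bs(f)\le2\deg(f)^2$ \textup{(Nisan and Szegedy~\cite{NS})} and $\deg(f)\le s(f)^2$
\textup{(Huang~\cite{Huang})}.
\end{fact}

\section{The problem: extending pointer chasing}\label{sec:problem}

\begin{definition}[Pointer chasing]
Let $k\ge2$, $\ell\ge1$ and $m=2^\ell$. An input $x$ of $L_k$ stores a number
$x(j,p)\in\{0,\dots,m-1\}$, written with $\ell$ bits, in each \emph{cell} $(j,p)$, where $0\le j<k$ and
$0\le p<m$. The cells with first coordinate $j$ form \emph{table} $j$. Put $p_0=0$ and
$p_{j+1}=x(j,p_j)$. Then $L_k(x)=1$ exactly when $p_k\ne0$.
\end{definition}

\begin{fact}[Huseynzade~\cite{Hus}]\label{fact:hus}
For $1\le d\le k$, the least worst-case number of cells read by a deterministic $d$-round algorithm for
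$L_k$ is $(k-d)m+d$.
\end{fact}

Our construction uses only the fact that the chain can be followed with little memory.

\begin{definition}[Programs]\label{def:program}
A \emph{program} of length $T$ has layers of nodes $V_0,\dots,V_T$, a start node in $V_0$, and a set of
accepting nodes in $V_T$. For $1\le r\le T$, each node of $V_{r-1}$ names a variable and has one
successor in $V_r$ for each value of that variable. Moving from $V_{r-1}$ to $V_r$ is \emph{step} $r$.
We require that nodes in different layers name different variables. The program computes $1$ if the
walk from the start node ends in an accepting node. Its \emph{width} is $\max_r|V_r|$.
\end{definition}

\begin{example}\label{ex:program}
The function $L_k$ has a program of length $k\ell$ and width at most $2^{2\ell}$. The program reads the
bits of cell $(j,p_j)$ in order, remembering $p_j$ and the bits of that cell seen so far. Bit $i$ of a
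cell in table $j$ can be read only at step $j\ell+i$.
\end{example}

\begin{definition}[Extensions]
A \emph{$b$-fold extension} of $f:\{0,1\}^n\to\{0,1\}$ is a total Boolean function $F$ on $n$
\emph{blocks} of $b$ bits each, such that $F(z)=f(x)$ whenever, for every $i$, block $i$ of $z$
consists of $b$ copies of $x_i$.
\end{definition}

An algorithm for an extension is also an algorithm for $f$, with the same rounds and cost. The problem
is to make the sensitivity of the extension small.

\section{Results}\label{sec:results}

\begin{theorem}[Pointer chasing with low sensitivity]\label{thm:main}
There is an absolute constant $A\ge1$ such that for all $k\ge2$ and $\ell\ge1$, with $m=2^\ell$, some
total Boolean function $F$ satisfies
\[
s(F)\le A\,\ell\,k^{3/4}\log^2k
\qquad\text{and}\qquad
\cost_d(F)\ge(k-d)m+d\quad(1\le d\le k).
\]
With $k-1$ rounds, a randomised algorithm for $F$ has cost at least $m/6$, and a quantum algorithm has
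cost at least $m/(144k)$.
\end{theorem}

The function $F$ is supplied by the following theorem.

\begin{theorem}[Low-sensitivity extensions]\label{thm:ext}
Let $K\ge2$ and $S\ge1$ be integers. Suppose that $f$ is computed by a program, in the sense of
Definition~\ref{def:program}, of width at most $2^S$ and length at most $KS$. Then $f$ has an
$O(\log K)$-fold extension of sensitivity $O(S\,K^{3/4}\log^2K)$. The implied constants are absolute.
\end{theorem}

For degree and certificate complexity the situation is different.

\begin{theorem}[The $1/d$ law]\label{thm:upper}
Let $f$ be a non-constant total Boolean function, with $\Delta=\deg(f)$ and $\Gamma=C_0(f)+C_1(f)$. For
every $d\ge1$,
\[
\cost_d(f)\le4\Delta^4\,2^{\Delta/d}
\qquad\text{and}\qquad
\cost_d(f)\le\Gamma^3\,2^{\Gamma/d}.
\]
\end{theorem}

For a measure $M$ and integers $q,d\ge1$, let $E_M(q,d)$ be the largest value of $\log\cost_d(f)$ over
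non-constant total Boolean functions with $M(f)\le q$.

\begin{corollary}[Worst-case curves]\label{cor:curves}
For all $q,d\ge1$,
\begin{align*}
\lfloor q/(d+1)\rfloor&\le E_{\deg}(q,d)\le q/d+4\log q+2,\\
\lfloor q/(d+1)\rfloor&\le E_{C}(q,d)\le 2q/d+3\log q+3,\\
\Bigl\lfloor\frac{q}{2A\,d^{3/4}\log^2(d+1)}\Bigr\rfloor&\le E_{s}(q,d)\le\min\{2q,\;q^2/d\}+8\log q+2.
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Fact~\ref{fact:known}. A lower bound equal to
$0$ is witnessed by $f(x)=x_1$. Otherwise take $k=d+1$ and let $\ell$ be the claimed bound. In the
first two lines $L_k$ has a decision tree of depth $k\ell\le q$, so its degree and certificate
complexity are at most $q$, and $\cost_d(L_k)\ge2^\ell$ by Fact~\ref{fact:hus}. In the third line apply
Theorem~\ref{thm:main}, noting that $k^{3/4}\le2d^{3/4}$.
\end{proof}

\begin{corollary}[Rounds at polynomial cost]\label{cor:rounds}
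\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item For $s\ge2$, every total Boolean function of sensitivity at most $s$ has a deterministic strategy
with $\lceil s^2/\log s\rceil$ rounds and cost at most $4s^9$.
\item For every constant $\kappa\ge1$ and all large $s$, there is a total Boolean function of
sensitivity at most $s$ for which every deterministic, randomised or quantum algorithm of cost at most
$s^\kappa$ uses $\Omega_\kappa(s^{4/3}/\log^4s)$ rounds.
\end{enumerate}
In particular, sensitivity does not obey the $1/d$ law.
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:upper} with $\Delta\le s^2$. For (ii), apply Theorem~\ref{thm:main} with
$\ell=\lceil(\kappa+3)\log s\rceil$ and $k=\lfloor(s/(4A\ell\log^2s))^{4/3}\rfloor$. For large $s$ we
have $2\le k\le s^2$. Hence $s(F)\le s$ and $m/(144k)>s^\kappa$, so $k-1$ rounds do not suffice.
\end{proof}

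The \emph{threshold degree} of $F$ is the least degree of a real polynomial that is positive where
$F=1$ and negative where $F=0$.

\begin{corollary}[Threshold degree]\label{cor:sign}
For every $K\ge2$ there is a total Boolean function of sensitivity $O(K^{3/4}\log^2K)$ and threshold
degree at least $K$.
\end{corollary}

\begin{proof}
The parity of $K$ bits has a program of width $2$ and length $K$, and has threshold degree
$K$~\cite{MP}. Take the extension given by Theorem~\ref{thm:ext}. Identifying the variables within each
block turns a polynomial for the extension into one for parity without raising its degree.
\end{proof}

\begin{remark}
Every extension of parity has degree at least $K$, and hence sensitivity at least $\sqrt K$. So the
exponent $3/4$ in Theorem~\ref{thm:ext} cannot be lowered below $1/2$. Also, monotone functions satisfy
$s(f)=C(f)$~\cite{BdW}, so for them sensitivity does obey the $1/d$ law.
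\end{remark}

\section{The upper bound}\label{sec:upper}

The classical algorithms lower the degree, or the certificate size, by one in each
round~\cite{BdW}. We show that a batch about $2^j$ times larger lowers it by $j$. For a set $H$ of
variables and $\alpha\in\{0,1\}^H$, let $f|_\alpha$ be the corresponding restriction of $f$.

\begin{lemma}[Lowering the degree]\label{lem:degree}
Let $\Delta=\deg(f)$. For every $j\ge0$ there is a set $H_j$ of at most $(2^j-1)\Delta\,\bs(f)$
variables such that every monomial of $f$ has at most $\max\{\Delta-j,0\}$ variables outside $H_j$.
\end{lemma}

\begin{proof}
Take $H_0=\emptyset$. Given $H_j$, put $H_{j+1}=H_j$ if $j\ge\Delta$. Otherwise write
$f=\sum_Mq_M\prod_{i\in M}x_i$, where $M$ ranges over sets disjoint from $H_j$ and $q_M$ is a
multilinear polynomial in the variables of $H_j$. Call $M$ \emph{top} if $|M|=\Delta-j$ and $q_M\ne0$.
Let $\mathcal M$ be a maximal family of disjoint top sets.

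For a top set, $q_M$ is a non-zero multilinear polynomial of degree at most $j$, so it is non-zero on
at least a $2^{-j}$ fraction of $\{0,1\}^{H_j}$~\cite{NS}. Hence some $\alpha$ has $q_M(\alpha)\ne0$
for at least $2^{-j}|\mathcal M|$ members of $\mathcal M$. Consider the input that equals $\alpha$ on
$H_j$ and $0$ elsewhere. For each of those members $M$, freeing only the variables of $M$ gives a
non-constant function, so flipping some subset of $M$ changes the value of $f$. These subsets are
disjoint, and therefore $|\mathcal M|\le2^j\bs(f)$.

Add all members of $\mathcal M$ to $H_j$ to form $H_{j+1}$. This adds at most $2^j\Delta\,\bs(f)$
variables. By maximality every top set meets them, which proves the claim for $j+1$.
\end{proof}

\begin{lemma}[Shortening the certificates]\label{lem:cert}
Let $f$ be non-constant. For every $j\ge0$ there is a set $H_j$ of at most $(2^j-1)C_0(f)C_1(f)$
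variables such that, for every $\alpha\in\{0,1\}^{H_j}$, either $f|_\alpha$ is constant or
$C_0(f|_\alpha)+C_1(f|_\alpha)\le C_0(f)+C_1(f)-j$.
\end{lemma}

\begin{proof}
A \emph{pair} $(\pi_0,\pi_1)$ consists of an $i$-certificate $\pi_i$ on at most $C_i(f)$ variables for
$i=0,1$. The two members of a pair disagree on some variable. Call the pair \emph{open} on $H$ if they
disagree on no variable of $H$. Its \emph{load} on $H$ is the number of variables of $H$ fixed by
$\pi_0$ plus the number fixed by $\pi_1$. We construct $H_j$ so that every pair open on $H_j$ has load
at least $j$ there.

Take $H_0=\emptyset$. Given $H_j$, consider the open pairs of load exactly $j$. For each of them, the
set of variables that $\pi_1$ fixes outside $H_j$ is non-empty. Choose a maximal family $\mathcal P$ of
these pairs for which those sets are disjoint. A uniform $\alpha\in\{0,1\}^{H_j}$ is consistent with
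both members of such a pair with probability at least $2^{-j}$. So some $\alpha$ is consistent with at
least $2^{-j}|\mathcal P|$ pairs of $\mathcal P$. The $0$-certificate of any one of them disagrees with
the $1$-certificates of all of them. It does so outside $H_j$, and thus at distinct variables. Hence
$|\mathcal P|\le2^jC_0(f)$.

Form $H_{j+1}$ by adding the variables of the $1$-certificates in $\mathcal P$. A pair open on
$H_{j+1}$ is open on $H_j$, and if its load was exactly $j$, then maximality shows that the load has
increased. This completes the construction.

Finally, suppose $f|_\alpha$ is non-constant. For $i=0,1$ take an input extending $\alpha$ that attains
$C_i(f|_\alpha)$, and a shortest certificate $\pi_i$ of $f$ for that input. The pair $(\pi_0,\pi_1)$ is
open on $H_j$. Deleting the variables of $H_j$ leaves certificates for $f|_\alpha$ whose sizes sum to
at most $C_0(f)+C_1(f)-j$.
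\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $j=\lceil\Delta/d\rceil$. In each round, apply Lemma~\ref{lem:degree} to the current restriction
and read $H_j$. By Fact~\ref{fact:known} this takes at most $2^j\cdot2\Delta^3\le4\Delta^32^{\Delta/d}$
reads. The restriction is constant after at most $\min\{d,\Delta\}$ rounds, which gives the first
bound. For the second, use Lemma~\ref{lem:cert} with $j=\lceil\Gamma/d\rceil$. There are at most
$\min\{d,\Gamma\}$ rounds, each with at most $2^j\Gamma^2/4$ reads.
\end{proof}

\section{The lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:ext} and then deduce Theorem~\ref{thm:main}. The first subsection is
motivation and is not used in the proofs.

\subsection{Why the obvious extensions fail}

Consider the input of $L_k$ with $p_1=\dots=p_k=1$ and zeros in all other cells. It is accepted, and
flipping any bit of the first $k-1$ cells of its chain makes it rejected. If the extension rejects
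whenever a block on the chain is not constant, then the encoding of this input has at least
$(k-1)\ell$ sensitive bits. If the extension decodes every block by majority, the same happens once all
these blocks are moved to the edge of the majority vote. A fixed tolerance in between has the same
defect.

So an extension has to stop checking the chain when many blocks are near the edge. This creates two
difficulties. First, a chain that is not checked may be replaced by any of a great many false chains,
each of which can bring sensitive bits to a rejected input. We handle this with tolerances that depend
on the chain being claimed. Second, a rule such as ``stop when $\sigma$ blocks are at the edge'' is
itself sensitive to every block when the count is $\sigma-1$. We handle this by giving each stretch of
the chain its own stopping rule, whose failure is always explained by a small set of blocks.

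\subsection{The extension}\label{sec:construction}

Let $a$ be the least power of two with $a^4\ge K$, so that $2\le a<2K^{1/4}$. We use the following
parameters.
\begin{center}
\begin{tabular}{@{}ll@{\qquad}ll@{}}
\toprule
$v=a^3$ & number of segments & $W=\log a+3$ & largest tolerance\\
$g=64Sa$ & steps in a segment & $b=2W+3$ & bits in a block\\
$T=vg$ & number of steps & $N=\lceil4h\ln v\rceil$ & bound in Lemma~\ref{lem:rows}\\
$h=a^2$ & rows in a partition & $\Lambda=5aW$ & bound in Lemma~\ref{lem:loaded}\\
\bottomrule
\end{tabular}
\end{center}
Put $\sigma=hg$, and note that $\sigma=64Sv=T/a\ge512$. Since $T\ge KS$, we may pad the program to
length exactly $T$ with steps that read fresh variables and ignore them. Fixing the blocks of those
variables to zero at the end does not increase sensitivity.

For $1\le t\le v$, \emph{segment} $t$ consists of steps $(t-1)g+1,\dots,tg$. A \emph{guess} is a
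sequence $c=(c_0,\dots,c_v)$ of nodes $c_t\in V_{tg}$ in which $c_0$ is the start node and $c_v$ is
accepting. There are at most $2^{Sv}=2^{\sigma/64}$ guesses. The extension depends on two combinatorial
objects, which we now fix.

\begin{lemma}[Rows]\label{lem:rows}
There are partitions $\mathcal R_1,\dots,\mathcal R_v$ of the set of segments, each into $h$
\emph{rows} of $a$ segments, such that any $N$ of the $vh$ rows leave fewer than $N$ segments
uncovered. Rows from different partitions count as different rows.
\end{lemma}

\begin{proof}
The claim is trivial if $N>v$. Otherwise choose the partitions independently and uniformly, with the
rows of each numbered $1,\dots,h$. A fixed set of $N$ segments avoids $n$ specified rows of one
partition with probability $\binom{v-na}{N}/\binom vN\le(1-n/h)^N\le e^{-nN/h}$. It therefore avoids
$N$ specified rows, from any partitions, with probability at most $e^{-N^2/h}\le v^{-4N}$. There are at
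most $(vh)^Nv^N\le v^{3N}$ ways to specify the rows and the segments, so some choice of partitions has
the required property.
\end{proof}

The second object assigns a \emph{tolerance} $\theta(c,r)\in\{1,\dots,W\}$ to every guess $c$ and step
$r$. Say that a vector $w\in\{0,\dots,W+1\}^T$ \emph{loads} $c$ if there is a $\rho\in\{1,\dots,T\}$
such that, among the steps $r\le\rho$, at least $\sigma-1$ have $w_r=\theta(c,r)$ and at most one has
$w_r>\theta(c,r)$.

\begin{lemma}[Few guesses are loaded]\label{lem:loaded}
The tolerances can be chosen so that every vector $w$ loads fewer than $\Lambda$ guesses.
\end{lemma}

\begin{proof}
Choose all tolerances independently, with $\Pr[\theta\le j]=2^{j-W}$ for $1\le j\le W$. Then
\[
\Pr[\theta=1]=\frac1{4a},\qquad \Pr[\theta=j]=\Pr[\theta<j]\quad(2\le j\le W).
\]
Fix $w$ and $c$. Let $X_r$ be $3/2$ if $w_r=\theta(c,r)$, let it be $1/2$ if $w_r>\theta(c,r)$, and let
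it be $1$ otherwise. For every value of $w_r$,
\[
\E X_r=1+\tfrac12\bigl(\Pr[\theta=w_r]-\Pr[\theta<w_r]\bigr)\le1+\frac1{8a}.
\]
Thus $\E[X_1\cdots X_\rho]\le e^{T/(8a)}=e^{\sigma/8}$ for each $\rho$. If $w$ loads $c$, then one of
these $T$ products is at least $\frac12(3/2)^{\sigma-1}=\frac13(3/2)^\sigma$. By Markov's inequality
and a union bound,
\[
\Pr[w\text{ loads }c]\le3T\,e^{\sigma/8}(2/3)^\sigma\le3T\,e^{-0.28\sigma}\le e^{-\sigma/4}.
\]
The last step uses $3T=3a\sigma\le\sigma^2\le e^{0.03\sigma}$, which holds as $\sigma\ge512$.

For fixed $w$ these events are independent across guesses, and there are at most
$2^{\sigma/64}\le e^{\sigma/20}$ guesses. So the probability that some $w$ loads $\Lambda$ distinct
guesses is at most
\[
(W+2)^T\bigl(e^{\sigma/20}e^{-\sigma/4}\bigr)^\Lambda=\exp\bigl(a\sigma(\ln(W+2)-W)\bigr),
\]
which is less than $1$ because $W\ge4$.
\end{proof}

Now let $z$ be an input, with one block of $b$ bits for each variable. The \emph{value} of a block is
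its majority bit. Its \emph{noise} is the number of bits that differ from its value, an integer between
$0$ and $W+1$. Given a guess $c$, the \emph{walk} of segment $t$ starts at $c_{t-1}$ and runs the
program for $g$ steps on the values of the blocks. Together the $v$ walks read one block at each step
$r$. That step is \emph{tight} if the noise of the block equals $\theta(c,r)$, and \emph{broken} if the
noise is larger.

\begin{definition}[The extension]\label{def:F}
Fix an input $z$ and a guess $c$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item Segment $t$ is \emph{sound} if it has no broken step and its walk ends at $c_t$.
\item The \emph{weight} $y_t$ of segment $t$ is its number of tight steps if it is sound, and $0$
otherwise. Thus $0\le y_t\le g$.
\item Segment $t$ is \emph{excused} if every row $P$ of $\mathcal R_t$ satisfies
$\sum_{u\in P,\;u<t}y_u\ge g$.
\item The guess $c$ is \emph{accepted} if every segment is sound or excused.
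\end{enumerate}
We put $F(z)=1$ if some guess is accepted on $z$, and $F(z)=0$ otherwise.
\end{definition}

\begin{lemma}\label{lem:extends}
The function $F$ is a $b$-fold extension of $f$.
\end{lemma}

\begin{proof}
If every block has noise $0$, then no step is tight or broken, since tolerances are at least $1$. All
weights vanish, so no segment is excused. A guess is therefore accepted exactly when it lists the nodes
that the program visits in layers $0,g,\dots,vg$. Such a guess exists exactly when the program accepts.
\end{proof}

\subsection{Sensitivity}

\begin{lemma}[Accepted inputs]\label{lem:one}
If $F(z)=1$, then $s(F,z)\le(4N+1)gb$.
\end{lemma}

\begin{proof}
Fix a guess $c$ accepted on $z$. We select a set of sound segments, called \emph{protected}, of total
weight at most $(4N+1)g$. We then show that every other segment is excused by the protected segments
alone.

Let $t_0$ be the least $t$ with $y_1+\dots+y_t\ge2Ng$, or $t_0=v$ if there is none. Protect every sound
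segment $t\le t_0$. Their total weight is less than $(2N+1)g$.

Suppose that $t_0<v$. Call a row $P$ \emph{light} if $\sum_{u\in P,\,u\le t_0}y_u<g$. Fewer than $N$
rows are light. Indeed, the segments covered by $N$ light rows would contribute less than $Ng$ to
$y_1+\dots+y_{t_0}$. By Lemma~\ref{lem:rows} the uncovered segments would also contribute less than
$Ng$, contrary to the choice of $t_0$. For each light row $P$ that belongs to a partition
$\mathcal R_t$ with $t>t_0$, do the following.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item If segment $t$ is sound, protect it.
\item Otherwise segment $t$ is excused. Protect a minimal set of segments $u\in P$ with $u<t$ whose
weights sum to at least $g$. These segments have positive weight, so they are sound, and by minimality
their weights sum to less than $2g$.
\end{itemize}
Each light row adds weight less than $2g$, so the protected weight is at most $(4N+1)g$.

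Let $t$ be an unprotected segment. We claim that every row of $\mathcal R_t$ contains protected
segments $u<t$ of total weight at least $g$. If $t\le t_0$, then $t$ is unsound and hence excused, and
all earlier segments of positive weight are protected. If $t>t_0$, a row that is not light has enough
weight on segments $u\le t_0$. If the row is light, then $t$ is unsound, since otherwise it would have
been protected, and the second rule has supplied the weight. This proves the claim.

Now flip one bit outside the blocks read at the tight steps of protected segments. If the walk of a
protected segment reads the flipped block, say at step $r$, then the block had noise at most
$\theta(c,r)-1\le W-1$. Its value is therefore unchanged, and its new noise is at most $\theta(c,r)$.
So every protected segment stays sound and loses no weight. By the claim, every other segment is
excused after the flip. Thus $c$ is still accepted. The bits we excluded lie in at most $(4N+1)g$
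blocks.
\end{proof}

\begin{lemma}[Rejected inputs]\label{lem:zero}
If $F(z)=0$, then $s(F,z)\le\Lambda(a+1)gb$.
\end{lemma}

\begin{proof}
Run the program from its start node on the values of the blocks of $z$, and call the result the
\emph{true path}. Let $w_r$ be the noise of the block that this path reads at step $r$. Suppose that
flipping one bit of $z$ gives an input $z'$ on which a guess $c$ is accepted. We bound first the number
of possible guesses $c$, and then the number of possible flips for each.

The flip does not change the value of its block. If it did, the block would have noise $W+1$ in both
$z$ and $z'$. A block can be read at only one step, so a walk reads it on $z$ if and only if the same
walk reads it on $z'$. The segment of such a walk would be unsound, with weight $0$, on both inputs,
and all other segments would be unaffected. Then $c$ would be accepted on $z$, a contradiction. So $z$
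and $z'$ have the same true path and the same walks.

If every segment of $c$ is sound on $z'$, then $c$ lists nodes of the true path, and at most one guess
does that. Otherwise let $t$ be the first segment that is unsound on $z'$. It is excused. Summing over
the $h$ disjoint rows of $\mathcal R_t$ shows that the segments before $t$ have total weight at least
$hg=\sigma$ on $z'$. These segments are all sound, so their walks join up to form the first $(t-1)g$
steps of the true path. On $z'$, at least $\sigma$ of those steps are tight and none is broken. Undoing
the flip changes the noise at no more than one step. Hence $w$ loads $c$, with $\rho=(t-1)g$. By
Lemma~\ref{lem:loaded}, there are at most $1+(\Lambda-1)=\Lambda$ possible guesses in all.

Fix one of them. It is not accepted on $z$, so on $z$ there are an unsound segment $t$ and a row $P$ of
$\mathcal R_t$ with $\sum_{u\in P,\,u<t}y_u<g$. To make the guess accepted, a flip must make segment
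$t$ sound or change the weight of a segment in $P$. It must therefore lie in a block read by the walk
of one of these at most $a+1$ segments. That leaves at most $(a+1)gb$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
By Lemma~\ref{lem:extends}, $F$ is a $b$-fold extension with $b=O(\log a)$. We have $g=64Sa$, and both
$4N+1$ and $\Lambda(a+1)$ are $O(a^2\log a)$. Lemmas~\ref{lem:one} and~\ref{lem:zero} give
$s(F)=O(Sa^3\log^2a)$. The theorem follows from $a<2K^{1/4}$.
\end{proof}

\subsection{Rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:ext} to the program of Example~\ref{ex:program}, with $S=2\ell$ and $K=k$. This
gives an extension $F$ of $L_k$ with the stated sensitivity. Each bit of the encoded input is
determined by one cell, so an algorithm for $F$ yields an algorithm for $L_k$ that reads cells, with
the same rounds and cost. The deterministic bound now follows from Fact~\ref{fact:hus}.

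The other two bounds follow from the standard hybrid argument~\cite{BBBV}. Choose $p_1,\dots,p_{k-1}$
uniformly from $\{0,\dots,m-1\}$ and $p_k$ uniformly from $\{0,1\}$, all independently. Put
$x(j,p_j)=p_{j+1}$ for $0\le j<k$, and put $0$ in every other cell. Then $L_k(x)=p_k$. For
$1\le r\le k-1$, let $x^{(r)}$ be $x$ with tables $r,\dots,k-1$ set to zero. It depends only on
$p_1,\dots,p_r$.

Take an algorithm with $k-1$ rounds and cost $B$, and consider the \emph{modified run} in which round
$r$ is answered from $x^{(r)}$. Its output is independent of $p_k$, so it is correct with probability
$1/2$. Its queries in round $r$ are independent of $p_r,\dots,p_{k-1}$. The inputs $x$ and $x^{(r)}$
can differ only in the cells $(j,p_j)$ with $j\ge r$, and a given query of round $r$ hits one of these
with probability at most $1/m$.

For a randomised algorithm, the real and modified runs coincide unless there is such a hit. The success
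probability is thus at most $1/2+B/m$, and so $B\ge m/6$.

For a quantum algorithm, let $\psi_r$ be the state of the modified run just before the queries of round
$r$. Let $\Pi_r$ project onto the basis states in which some query of that round is a hit. Then
$\E\|\Pi_r\psi_r\|^2\le B_r/m$. By the triangle inequality, the final states of the two runs are at
distance at most $2\sum_r\|\Pi_r\psi_r\|$. The expectation of this is at most
$2\sum_r\sqrt{B_r/m}\le2\sqrt{kB/m}$. The success probability is thus at most $1/2+2\sqrt{kB/m}$, and
so $B\ge m/(144k)$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Rounds and queries.} Canonne and Gur~\cite{CG} used pointer chasing to separate consecutive
numbers of rounds, and asked for general bounds on the cost of removing rounds. Huseynzade~\cite{Hus}
obtained the exact deterministic curve of $L_k$, which Theorem~\ref{thm:main} inherits as a lower
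bound. Li, Fu, Shi and Yao~\cite{LFSY} prove a round hierarchy for semantic regular expressions whose
curve has the exponential shape of Theorem~\ref{thm:upper}. Jeffery, Magniez and de~Wolf~\cite{JMW} and
Carolan, Gilani and Vempati~\cite{CGV} compare deterministic, randomised and quantum algorithms that
query in parallel. The hardness of pointer chasing in all these models is well known. What is new here
is that this hardness is compatible with sensitivity far below the length of the chain.

\paragraph{Relevant variables.} The quantity $\cost_1(f)$ is the number of variables on which $f$
depends. It was bounded in terms of sensitivity by Simon~\cite{Simon}, and in terms of degree by Nisan
and Szegedy~\cite{NS}. Chiarelli, Hatami and Saks~\cite{CHS} improved the latter bound to
$O(2^{\deg(f)})$, and Wellens~\cite{Wellens} proved $\cost_1(f)\le\frac124^{C(f)}$.
Theorem~\ref{thm:upper} carries these last two bounds to every $d$, at the price of a polynomial
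factor. Its proof combines known ideas. Reading monomials of top degree is due to Nisan and Smolensky,
and reading one certificate to shorten all opposite ones is the usual proof that $C_0(f)C_1(f)$ queries
suffice; both are presented in~\cite{BdW}. The averaging with weights $2^{-j}$ is in the spirit
of~\cite{NS,CHS,Wellens}.

\paragraph{Low-sensitivity functions.} The closest construction is the desensitising transformation of
Ben-David, Hatami and Tal~\cite{BHT}, which in our terms is a $3$-fold extension. It lowers the
sensitivity at rejected inputs to $1$, while at accepted inputs the bound is three times the size of an
unambiguous certificate. Taking an OR of copies, as in Rubinstein's example~\cite{Rub}, then separates
sensitivity cubically from query complexity~\cite{BHT} and from certificate complexity (see~\cite{Pab}
for the sharp form). Such an OR adds work but no rounds, because the copies can be evaluated side by
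side. A recent preprint~\cite{OpenAI} separates block sensitivity from sensitivity superquadratically.
We know of no superlinear bound on rounds that has been derived from any of these constructions.
Theorem~\ref{thm:ext} brings the sensitivity below the length of the computation at accepted and at
rejected inputs simultaneously.

\paragraph{Techniques.} Guessing checkpoints and verifying the segments between them is the standard
way to trade space for alternation, going back to Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep}.
Lemma~\ref{lem:rows} is the usual probabilistic construction of a disperser. To our knowledge, the use
of guess-dependent tolerances and of excused segments to control sensitivity is new.

\section{Directions}\label{sec:directions}

\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \emph{The exponent.} Where between $s^{4/3}$ and $s^2$ does the number of rounds lie? Replacing
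$3/4$ by $1/2$ in Theorem~\ref{thm:ext} would show that the bound obtained from Huang's theorem is
tight up to logarithmic factors.
\item \emph{A constant number of rounds.} For fixed $d$, our upper bound in terms of sensitivity is no
better than Simon's. Is there, for every $\varepsilon>0$, a constant $d$ with
$\cost_d(f)=O(2^{\varepsilon s(f)})$ for all total $f$?
\item \emph{Other measures.} Block sensitivity lies between sensitivity and certificate complexity.
Does it obey the $1/d$ law? Does approximate degree?
\item \emph{Explicit functions.} Can the rows and tolerances of Lemmas~\ref{lem:rows}
and~\ref{lem:loaded} be constructed efficiently and deterministically?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{BHT} S.~Ben-David, P.~Hatami, A.~Tal, Low-sensitivity functions from unambiguous
certificates, ITCS 2017. arXiv:1605.07084.

\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard, U.~Vazirani, Strengths and weaknesses of
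quantum computing, SIAM J. Comput. 26 (1997) 1510--1523.

\bibitem{BdW} H.~Buhrman, R.~de~Wolf, Complexity measures and decision tree complexity: a survey,
Theoret. Comput. Sci. 288 (2002) 21--43.

\bibitem{CG} C.~L.~Canonne, T.~Gur, An adaptivity hierarchy theorem for property testing, Comput.
Complexity 27 (2018) 671--716.

\bibitem{CGV} J.~Carolan, A.~S.~Gilani, M.~Vempati, Quantum advantage and lower bounds in parallel
query complexity, ITCS 2025. arXiv:2410.02665.

\bibitem{CHS} J.~Chiarelli, P.~Hatami, M.~Saks, An asymptotically tight bound on the number of relevant
variables in a bounded degree Boolean function, Combinatorica 40 (2020) 237--244.

\bibitem{Huang} H.~Huang, Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture,
Ann. of Math. 190 (2019) 949--955.

\bibitem{Hus} R.~Huseynzade, An exact rounds-versus-queries trade-off for pointer chasing,
machine-checked in Lean~4, arXiv:2510.08577.

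\bibitem{JMW} S.~Jeffery, F.~Magniez, R.~de~Wolf, Optimal parallel quantum query algorithms,
Algorithmica 79 (2017) 509--529.

\bibitem{LFSY} R.~Li, H.~Fu, Q.~Shi, P.~Yao, Sharp two-round adaptivity and round hierarchies for
semantic regular expressions, arXiv:2607.22799.

\bibitem{MP} M.~Minsky, S.~Papert, Perceptrons, MIT Press, 1969.

\bibitem{Nep} V.~A.~Nepomnja\v{s}\v{c}i\u{\i}, Rudimentary predicates and Turing calculations, Soviet
Math. Dokl. 11 (1970) 1462--1465.

\bibitem{NS} N.~Nisan, M.~Szegedy, On the degree of Boolean functions as real polynomials, Comput.
Complexity 4 (1994) 301--313.

\bibitem{OpenAI} OpenAI, A superquadratic separation between sensitivity and block sensitivity,
preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{Pab} C.~Pabbaraju, Optimal unambiguous DNFs and Alon--Saks--Seymour, arXiv:2608.02533.

\bibitem{Rub} D.~Rubinstein, Sensitivity vs.\ block sensitivity of Boolean functions, Combinatorica 15
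(1995) 297--299.

\bibitem{Simon} H.-U.~Simon, A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to
compute nondegenerated Boolean functions, FCT 1983, LNCS 158, 439--444.

\bibitem{Wellens} J.~Wellens, Relationships between the number of inputs and other complexity measures
of Boolean functions, arXiv:2005.00566.

\end{thebibliography}

\end{document}
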